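# Going off grid with unknown variance: Improper posteriors and an order barrier for log-Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

## Summary

The likelihood of a log-Gaussian Cox process is often approximated by evaluating the latent field exactly at the observed points and integrating the intensity by quadrature. We ask whether the resulting posterior distribution exists when the scale $\sigma$ of the field is unknown. The setting is a fixed pattern of $N$ distinct interior points of a convex polytope in $\mathbb R^d$, a Matérn field of known range and smoothness, and a flat prior on the intercept. The exact marginal likelihood is shown to be of order $\sigma^{1-N}$ for large $\sigma$, whatever the smoothness. The approximate one is either bounded or grows exponentially in $\sigma^2$ at an explicit rate. In the second case the posterior is improper under log-normal, exponential and inverse gamma priors. This leads to an order barrier. If the prior on $\sigma$ is not sub-Gaussian then, for almost every pattern, proper approximations with $p$ data-independent nodes cannot have bounded Lipschitz error $o(p^{-2/d})$, whichever Gaussian approximation to the field is used. Giving suitable positive weights to the observed points removes the barrier. With the exact field, every order below the smoothness is then attained in Hellinger distance under every proper prior, provided that $N$ exceeds an explicit function of the order and the dimension.

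## 1. Introduction

An ecologist who maps the trees in a forest plot seldom knows in advance how strongly they are aggregated. In a log-Gaussian Cox process (Møller et al., 1998) this strength is the variance of the latent field, so the variance is estimated in nearly every application. The likelihood contains an intractable integral. Simpson et al. (2016) proposed to replace it by a quadrature rule while leaving the points at their observed locations, and this method underlies widely used software (Bachl et al., 2019).

For fixed covariance parameters, Simpson et al. (2016) showed that the approximate posterior can converge with arbitrarily high order. They left the effect on the hyperparameters for future work. A more basic question comes first: once the variance has a prior, is there an approximate posterior at all? The approximate likelihood is not the density of a point process, so a proper prior gives no guarantee.

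Several earlier results bear on this. Waagepetersen (2004) proved convergence for the lattice approximation, in which the points are moved to the nodes, and Bolin et al. (2025) combined quadrature with an exact field on metric graphs. Suen et al. (2025) point out that the approximate likelihood can be unbounded, and the `inlabru` package can project integration weights onto mesh vertices to avoid numerical difficulties. Convex hull conditions for a likelihood to have a maximum are classical (Barndorff-Nielsen, 1978; Owen, 2007). Unboundedness alone does not answer our question, however, since the exact likelihood is also unbounded as a function of the field.

Our first aim is to determine when the exact and approximate posteriors exist. Our second is to show that, under the usual priors, existence limits schemes with fixed nodes to second order. Our third is to recover high order. For this we return to the device of Berman & Turner (1992) and Baddeley & Turner (2000), in which the observed points carry quadrature weight, and prove a bound on its marginal likelihood that holds however large the variance is relative to the mesh. As far as we know, the tail of the exact marginal likelihood, the order barrier and the convergence rates under heavy-tailed priors are new. Proofs are given in the Appendix.

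## 2. Log-Gaussian Cox processes with unknown variance

Let $\Omega\subset\mathbb R^d$ be a compact convex polytope, and let $s_1,\ldots,s_N$ be $N\geq1$ distinct points in its interior. The log-intensity is
$$Z(s)=\beta+\sigma X(s).$$
Here $X$ is the centred stationary Matérn field with spectral density $(\kappa^2+|\omega|^2)^{-\alpha}$, where $\alpha=\nu+d/2$ and $\kappa,\nu>0$ are known. The intercept $\beta$ has a flat prior. The prior $\Pi$ for $\sigma$ is a nonzero measure on $(0,\infty)$ that is finite on bounded sets. Positive constants $c$ and $C$ may depend on the model and the pattern, but never on $\sigma$ or on the mesh size $h$.

The likelihood is proportional to $\exp\{\sum_iZ(s_i)-\int_\Omega e^Z\}$. Its integral over $\beta$ is $(N-1)!\,\ell(\sigma X)$, where
$$\ell(f)=\prod_{i=1}^N\frac{e^{f(s_i)}}{\int_\Omega e^f}.$$
We call $m(\sigma)=E\{\ell(\sigma X)\}$ the marginal likelihood and write $\mu$ for the exact posterior.

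**Theorem 1.** *For every $\nu>0$,*
$$c(1+\sigma)^{1-N}\le m(\sigma)\le C(1+\sigma)^{1-N}\qquad(\sigma>0).$$
*Hence $\mu$ is proper if and only if $\int(1+\sigma)^{1-N}\,\Pi(d\sigma)<\infty$.*

The exponent counts ties: when $\sigma$ is large, the field must reach the same height, to within $1/\sigma$, near all $N$ points. Neither smoothness nor dimension enters. A flat prior on $\sigma$ requires three points, just as it requires three groups in a normal hierarchical model (Gelman, 2006).

We call $\Pi$ *sub-Gaussian* if $\int\exp(\epsilon\sigma^2)\,\Pi(d\sigma)<\infty$ for some $\epsilon>0$. The log-normal prior of Simpson et al. (2016), gamma priors on the precision, and the exponential prior of Fuglstad et al. (2019) are not sub-Gaussian. By Theorem 1, each gives a proper exact posterior.

## 3. Quadrature can destroy the posterior distribution

A *scheme* consists of a continuous centred Gaussian field $\tilde X$ on $\Omega$ and a rule $Q(f)=\sum_{j=1}^pq_jf(t_j)$, with weights $q_j>0$ and nodes $T=\{t_1,\ldots,t_p\}\subset\Omega$. We also regard $Q$ as a measure. Replacing $X$ by $\tilde X$ and $\int_\Omega$ by $Q$ defines $\ell_Q$, the marginal likelihood $\tilde m$ and the posterior $\tilde\mu$.

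For $w_j\geq0$ with $\sum_jw_j=N$, put
$$\Lambda_w(f)=\sum_{i=1}^Nf(s_i)-\sum_{j=1}^pw_jf(t_j),\qquad D=\min_w\operatorname{var}\{\Lambda_w(\tilde X)\}.$$

**Theorem 2.** *For every scheme there are constants, depending on the scheme, such that*
$$c\,\sigma^{-p}\exp(D\sigma^2/2)\le\tilde m(\sigma)\le C\exp(D\sigma^2/2)\qquad(\sigma\geq1).$$
*If $D=0$, then $\tilde\mu$ is proper for every proper $\Pi$. If $D>0$, then $\tilde\mu$ is improper for every $\Pi$ that is not sub-Gaussian.*

The weights $q_j$ play no part in $D$. The Matérn covariance is strictly positive definite, so for $\tilde X=X$ we have $D>0$ unless every observed point is a node. If $\tilde X=\sum_vz_v\phi_v$ and the Gaussian vector $z$ has nonsingular covariance, then
$$D=0\quad\text{if and only if}\quad N^{-1}\sum_i\phi(s_i)\in\operatorname{conv}\{\phi(t_1),\ldots,\phi(t_p)\},\tag{1}$$
where $\phi$ is the vector of basis functions.

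Neither criterion involves $\kappa$. By Tonelli's theorem, impropriety therefore persists when $\kappa$ has an independent prior. Remark A1 treats proper priors on the intercept.

## 4. An order barrier

Following Simpson et al. (2016), we compare posteriors through Lipschitz functionals of the field. Let
$$d_{\rm BL}(\mu,\tilde\mu)=\sup_G\left|E_\mu\{G(Z)\}-E_{\tilde\mu}\{G(Z)\}\right|,$$
where $|G|\le1$ and $G$ has Lipschitz constant at most one in the supremum norm on $\Omega$.

**Theorem 3.** *Assume that $\mu$ is proper and $\Pi$ is not sub-Gaussian. There is a $c>0$ such that every scheme with a proper posterior satisfies*
$$d_{\rm BL}(\mu,\tilde\mu)\geq c\max_i\operatorname{dist}(s_i,T)^2.$$
*Consider a sequence of schemes whose node sets, of sizes $p_n$, do not depend on the data. For almost every pattern of $N$ points, either infinitely many of the posteriors $\tilde\mu_n$ are improper, or*
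$$\limsup_{n\to\infty}\,p_n^{2/d}\,d_{\rm BL}(\mu,\tilde\mu_n)>0.$$

On a quasi-uniform mesh, $p^{-2/d}$ is of order $h^2$. No choice of basis or weights, and no amount of smoothness, improves on this. The mechanism resembles the saturation of positive linear operators (Korovkin, 1960). Here, though, positivity is forced on the scheme by the existence of its posterior.

## 5. Convergence of the approximations

Fix $0<k<\nu$, so that $X$ has paths in the Hölder space $C^k(\Omega)$. We consider positive rules $Q_h$ with
$$\Big|Q_h(f)-\int_\Omega f\Big|\le Ch^k\|f\|_{C^k},\qquad Q_h\{B(t,h)\}\geq ch^d\quad(t\in\Omega),\tag{2}$$
where $B(t,h)$ is a closed ball. We call the rules *anchored* if also
$$Q_h(\{s_i\})\geq ch^d\qquad(i=1,\ldots,N).\tag{3}$$

Anchored rules of every order exist with $O(h^{-d})$ nodes. Take a quasi-uniform simplicial mesh with longest edge $h$, and let $n=\lceil k\rceil-1$. On each simplex $\tau$, use the affine image of a fixed positive rule that is exact for degree $2n$. Let $\Phi_\tau$ be the reproducing kernel of the polynomials of degree at most $n$ in $L^2(\tau)$. By affine invariance, $|\Phi_\tau|\le C_n/|\tau|$.

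Assign each observed point to one simplex containing it. If $\tau$ receives $N_\tau$ points, give each the weight $\epsilon_\tau=|\tau|/(2C_nN_\tau)$, and multiply the weight of each original node $t_j$ of $\tau$ by
$$1-\epsilon_\tau\sum_{s_i\text{ assigned to }\tau}\Phi_\tau(s_i,t_j)\in[1/2,3/2].$$
By the reproducing property, the new rule is still exact for degree $n$ on $\tau$. It is positive, so Taylor's theorem gives (2), and (3) holds by construction. The Poisson representation of Simpson et al. (2016) already includes the observed points, with weight zero, so anchoring adds no pseudo-observations.

**Theorem 4.** *Let $\mu_h$ be the posterior of $(\beta,\sigma,X)$ for the exact field and rules satisfying (2). Put $K=\lceil k\rceil+d/\min(k,1)$.*

*(a) Suppose that each rule omits some observed point from its nodes. If $\Pi$ is sub-Gaussian, then $d_{\rm Hell}(\mu,\mu_h)=O(h^k)$. Otherwise every $\mu_h$ is improper.*

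*(b) Suppose that the rules are anchored and that $\int(1+\sigma)^{1-N+\eta}\,\Pi(d\sigma)<\infty$ for some $\eta>0$. Then $d_{\rm Hell}(\mu,\mu_h)=O(h^{k\theta})$ for every $\theta\in(0,1]$ with $2\theta K<\eta$.*

By Theorem 1, the moment condition in (b) asks only an arbitrarily small power more than existence of $\mu$. Every proper prior gives convergence when $N\geq2$, and the full order $k$ when $N>2K+1$. For a fourth-order rule in the plane with $\nu>4$, fourteen points suffice. For the flat prior, each threshold increases by one.

The next result allows the field to be approximated too. The *dual mesh rule* puts weight $\int_\Omega\phi_v$ at each mesh vertex $v$, where $\phi_v$ is the piecewise linear basis function.

**Theorem 5.** *Let $\Pi$ have finite moments of all orders, and let $Q_h$ satisfy (2). Let $X_h$ be centred Gaussian fields, coupled with $X$. Assume that $h^{-k}\|X_h-X\|_\infty$ and the Hölder constant of $X_h$, for some fixed exponent in $(0,1]$, have moments of every order bounded in $h$. Suppose that either the rules are anchored, or $X_h$ is piecewise linear and $Q_h$ is the dual mesh rule on the same mesh. Then the schemes $(X_h,Q_h)$ satisfy $d_{\rm BL}(\mu,\tilde\mu_h)=O(h^k)$.*

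Lagrange interpolants of $X$ of degree at least $\max(1,\lceil k\rceil-1)$ on quasi-uniform meshes satisfy the assumptions on $X_h$. When $\nu>2$ and the prior is log-normal or exponential, linear interpolation with the dual mesh rule therefore attains the barrier in Theorem 3. Higher-degree interpolation with anchored rules passes it.

## 6. Examples

Throughout this section $\Pi$ is proper and not sub-Gaussian.

### 6.1. Gaussian rules on triangles

Let $\tilde X$ be piecewise linear on a planar mesh, with nonsingular covariance at the vertices, as in the model of Lindgren et al. (2011). Condition (1) becomes
$$\sum_jw_j\phi_v(t_j)=\sum_i\phi_v(s_i)\quad\text{for all vertices }v,\qquad w_j\geq0.\tag{4}$$
If all vertices are nodes, this is always solvable. If a vertex $v$ is not a node, then $\max_j\phi_v(t_j)<1$, and (4) fails for patterns close enough to $v$. Thus the posterior is proper for all patterns if and only if every vertex is a node. The dual mesh rule of Simpson et al. (2016) has this property. The Gaussian rules that they suggest as an alternative do not.

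One point can cause the failure. Suppose that $s_1$ is interior to a triangle $\tau$, and that no other point lies in a triangle with a vertex equal or adjacent to a vertex of $\tau$. The right side of (4) vanishes at the vertices surrounding $\tau$, so only nodes in $\tau$ can contribute to the equations at its three vertices. Hence $s_1$ must lie in the convex hull of those nodes.

For the three-point Gaussian rule, this hull occupies a quarter of $\tau$. For $N$ independent uniform points, the probability that the posterior exists therefore tends to $4^{-N}$ under quasi-uniform refinement.

### 6.2. Covariates evaluated off the mesh

Keep the piecewise linear field and use the dual mesh rule. Add a term $\beta_1P(s)$, with a flat prior on $\beta_1$, and evaluate the covariate $P$ exactly at the observed points. Let $\tilde P$ be its piecewise linear interpolant, and suppose that $D_P=\sum_i(P-\tilde P)(s_i)$ is nonzero, say positive.

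For $\sigma\geq1$ and $\beta_1\in[\epsilon\sigma^2,\epsilon\sigma^2+1]$, the event $\|\sigma\tilde X+\beta_1\tilde P\|_\infty\le1$ has probability at least $c\sigma^{-p}\exp(-C\epsilon^2\sigma^2)$. On it, $\ell_Q(\beta_1P+\sigma\tilde X)\geq c\exp(\epsilon D_P\sigma^2)$. Taking $\epsilon$ small shows that the posterior is improper. Even the dual mesh rule thus fails when a covariate brings in variation that the vertices cannot see.

### 6.3. Truncated Karhunen–Loève expansions

Simpson et al. (2016) obtain high order from a truncated eigenfunction expansion on a cube. On $[0,1]^d$ with Neumann conditions, retain the frequencies up to $n\geq2N$ in each coordinate. The span then contains
$$f(t)=-\prod_{i=1}^N\sum_{l=1}^d\{\cos(\pi t_l)-\cos(\pi s_{il})\}^2,$$
which vanishes at the observed points and is negative elsewhere. If no observed point is a node, (1) fails. The posterior is then improper for every $n\geq2N$, however accurate the rule.

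## 7. Discussion and future work

Our results do not contradict those of Simpson et al. (2016), which hold the variance fixed. They show that estimating it leaves a choice: use a sub-Gaussian prior, accept second order, or let the nodes depend on the data.

The failure can be hard to notice. For a fine rule $D$ is small, so the growth in Theorem 2 appears only at large $\sigma$. An optimiser or sampler may then stay near a plausible local mode, as with the improper posteriors of Hobert & Casella (1996).

Three limitations remain. The constants depend on the pattern, so we say nothing about joint limits in $N$ and $h$. The convergence theorems hold the range fixed. Finally, the barrier concerns the posterior of the whole field, and particular marginals might converge faster.

## Appendix

### A.1. Gaussian preliminaries

Let $U$ be a continuous centred Gaussian field, and let $g$ lie in its Cameron–Martin space. Write $W(g)$ for the associated $N(0,\|g\|^2)$ variable, which satisfies $\operatorname{cov}\{U(t),W(g)\}=g(t)$. For $F\geq0$, the Cameron–Martin formula is
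$$EF(U+g)=E\big[F(U)\exp\{W(g)-\|g\|^2/2\}\big].\tag{A1}$$
Since $\cosh\geq1$, it implies
$$EF(U+g)+EF(U-g)\geq2e^{-\|g\|^2/2}\,EF(U).\tag{A2}$$
We also use Fernique's theorem, that an almost surely finite measurable seminorm of $U$ has a Gaussian tail, and the fact that uniform neighbourhoods of $g$ on compact sets have positive probability (Bogachev, 1998). If $U$ has variance at most $v$ on a compact set, Gaussian concentration (Boucheron et al., 2013, Ch. 5) gives
$$E\exp(\sup U)\le\exp(E\sup U+v/2).\tag{A3}$$

Fix $r\in(0,1)$ such that the balls $B(s_i,3r)$ are disjoint and contained in $\Omega$, and put $B_i=B(s_i,r)$. The Cameron–Martin space of $X$ is $H^\alpha(\mathbb R^d)$. The following decomposition uses the method of Bauerschmidt (2013).

**Lemma A1.** *We may write $X=X^0+X^1$, with independent centred stationary Gaussian summands. The covariance $c_0$ of $X^0$ vanishes at distances of at least $r$, the Cameron–Martin space of $X^0$ is $H^\alpha(\mathbb R^d)$, and $X^1$ has smooth paths.*

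*Proof.* Choose an even Schwartz function $\varphi\geq0$ with $\varphi(0)>0$, Fourier transform supported in $[-1,1]$, and $\int_0^\infty u^{2\alpha-1}\varphi(u)\,du=1$. With $\lambda=\kappa^2+|\omega|^2$,
$$\lambda^{-\alpha}=\Big(\int_0^r+\int_r^\infty\Big)u^{2\alpha-1}\varphi(u\lambda^{1/2})\,du.$$
Use the two terms as spectral densities. The first is comparable to $\lambda^{-\alpha}$, and the second decays faster than any power. The function $\varphi(u\lambda^{1/2})$ is a superposition of $\cos(x\lambda^{1/2})$ with $|x|\le u$. By finite propagation speed for the Klein–Gordon equation, its inverse Fourier transform is supported in $B(0,u)$. ∎

Fix $\chi\in C_c^\infty$ equal to one on $\Omega$, and put $R_1=\|\chi X^1\|_{H^{\alpha+d}}$. By Fernique's theorem, $R_1$ has all exponential moments. Given $X^1$, the restrictions of $X$ to the balls $B_i$ are independent.

### A.2. The exact marginal likelihood

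Define
$$J(f;t,\rho)=e^{\sigma f(t)}\Big/\int_{B(t,\rho)}e^{\sigma f}.$$
We bound its mean by averaging over translations. Related arguments for the maximum of a process are due to Molchan (1999) and Samorodnitsky & Shen (2013).

**Lemma A2.** *Let $r/4\le\rho\le r$ and $B(t,\rho)\subset\Omega$. Let $F\geq0$ be a random field jointly stationary with $X^0$. Uniformly in $\sigma>0$,*
$$E\{J(X^0;t,\rho)F(0)\}\le C\,E\sup_{|u|\le r}F(u),\tag{A4}$$
$$E\{J(X;t,\rho)\mid X^1\}\le Ce^{CR_1},\tag{A5}$$
$$EJ(X^0;t,r)\geq c.\tag{A6}$$

*Proof.* For $|u|\le\rho/2$ we have $B(t,\rho/2)\subset B(t+u,\rho)$. Hence $\int_{|u|\le\rho/2}J(f;t+u,\rho)\,du\le1$. The left side of (A4) equals $E\{J(X^0;t+u,\rho)F(u)\}$ for every $u$, and integration over $|u|\le\rho/2$ proves (A4).

For (A5), condition on $X^1$ and put $g=\chi X^1$ and $g_u=g(\cdot-u)$. With $W$ and $\|\cdot\|$ referring to $X^0$, let $F(u)=\exp\{W(g_u)-\|g\|^2/2\}$. By (A1), the left side of (A5) is $E\{J(X^0;t,\rho)F(0)\}$. The process $W(g_u)$ is smooth and has constant variance $\|g\|^2$. Its derivatives of order at most $d$ have standard deviations at most $CR_1$, so Sobolev's embedding gives $E\sup_{|u|\le r}W(g_u)\le CR_1$. Now (A3) and (A4) give (A5).

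For $|u|\le r$ we have $B(t+u,r)\subset B(t,2r)$. Averaging over these $u$ gives
$$|B(0,r)|\,EJ(X^0;t,r)\geq E\Big\{\int_{B(t,r)}e^{\sigma X^0}\Big/\int_{B(t,2r)}e^{\sigma X^0}\Big\}.$$
The ratio is at least $4^{-d}$ when the infimum of $X^0$ on $B(t,r/2)$ exceeds its supremum on $B(t,2r)\setminus B(t,r)$. This event does not involve $\sigma$ and has positive probability. ∎

**Lemma A3.** *Let $Q$ be a finite measure on $\Omega$ that charges every $B_i$. Put $M_i=Q(e^{\sigma X}1_{B_i})$ and $J_i=e^{\sigma X(s_i)}/M_i$. Then, with $C$ independent of $Q$,*
$$E\ell_Q(\sigma X)\le C\sigma^{1-N}E\prod_iJ_i.$$

*Proof.* Choose smooth $g_i$ equal to one on $B_i$ and supported in $B(s_i,2r)$. Gaussian regression on the $W(g_i)$ gives $X=X'+\sum_i\xi_ig_i$, where $\xi$ is a nondegenerate Gaussian vector independent of $X'$. Each $J_i$ depends only on $X'$, whereas $M_i$ is proportional to $e^{\sigma\xi_i}$. Also
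$$\ell_Q(\sigma X)\le\Big(\prod_iJ_i\Big)\frac{\prod_iM_i}{(\sum_iM_i)^N}.$$
Bound the density of $\xi$ by $C\exp(-c\xi_N^2)$, and substitute $x_i=M_i/M_N$ for $i<N$. The conditional mean of the fraction given $X'$ is at most
$$C\sigma^{1-N}\int_{(0,\infty)^{N-1}}\Big(1+\sum_ix_i\Big)^{-N}dx=\frac{C\sigma^{1-N}}{(N-1)!}.\qquad∎$$

*Proof of Theorem 1.* For $\sigma\le1$, use $|\log\{|\Omega|^N\ell(\sigma X)\}|\le2N\|X\|_\infty$. For $\sigma\geq1$, the upper bound follows from Lemma A3, conditional independence and (A5). It remains to prove the lower bound for $\sigma\geq1$.

Apply (A2) to $X^0$ with $g=\chi X^1$, and use the symmetry of $X^1$. This gives $m(\sigma)\geq cE\ell(\sigma X^0)$.

Put $J_i^0=J(X^0;s_i,r)$ and $\mathcal G=\{\sup_\Omega|X^0|\le A\}$. We claim that, for a fixed large $A$,
$$E\Big(1_{\mathcal G}\prod_iJ_i^0\Big)\geq c.\tag{A7}$$
The $J_i^0$ are independent, with means between two positive constants by (A4) and (A6). On $\mathcal G^c$, the level $A$ is exceeded either in some $B(s_j,2r)$ or outside all these balls. The latter event is independent of the $J_i^0$. For the former, factor out the $J_i^0$ with $i\neq j$ by independence, and apply (A4) with $F(u)=1\{\sup_{B(s_j+u,2r)}|X^0|>A\}$. Thus $E(1_{\mathcal G^c}\prod_iJ_i^0)\le C\operatorname{pr}(\mathcal G^c)$, with $C$ independent of $A$. This proves (A7).

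Let $b_i=c_0(\cdot-s_i)/c_0(0)$. This function vanishes outside $B_i$ and satisfies $|b_i|\le b_i(s_i)=1$. Moreover $W(b_i)=X^0(s_i)/c_0(0)$, which is bounded on $\mathcal G$. For any fixed $A'$, formula (A1) with $g=-\sum_i\xi_ib_i$ therefore gives
$$E\ell(\sigma X^0)\geq cE\Big[1_{\mathcal G}\,\ell\Big\{\sigma\Big(X^0+\sum_i\xi_ib_i\Big)\Big\}\Big]\qquad(\xi\in[0,A']^N).\tag{A8}$$

Put $y_0=\sigma A+\log|\Omega|$ and $y_i(\xi_i)=\log\int_{B_i}\exp\{\sigma(X^0+\xi_ib_i)\}$. Adding $\xi_ib_i$ cannot decrease $J(\cdot\,;s_i,r)$, because $b_i$ is largest at $s_i$. On $\mathcal G$, the likelihood in (A8) is consequently at least
$$\Big(\prod_iJ_i^0\Big)\frac{\prod_{i=1}^Ne^{y_i}}{(e^{y_0}+\sum_{i=1}^Ne^{y_i})^N}.$$
On $\mathcal G$ we also have $y_i(0)\le y_0$, $|y_i'|\le\sigma$ and
$$y_i(A')\geq\sigma(A'/2-A)+\log|\{b_i\geq1/2\}|\geq y_0+\sigma,$$
for a large $A'$ that does not depend on $\sigma$. The integral of the fraction over $\xi\in[0,A']^N$ is therefore at least
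$$\sigma^{-N}\int_{[0,\sigma]^N}\frac{\prod_ie^{x_i}}{(1+\sum_ie^{x_i})^N}\,dx\geq c\sigma^{1-N}.$$
For the last step, restrict to $\max_i|x_i-x_N|\le1$. This region has volume at least $\sigma$, and the integrand is bounded below on it. Averaging (A8) over $\xi$ and using (A7) completes the proof. ∎

### A.3. Impropriety and the order barrier

*Proof of Theorem 2.* Let $F(f)=\sum_if(s_i)-N\max_jf(t_j)$. Then $ce^{F(f)}\le\ell_Q(f)\le Ce^{F(f)}$. Let $w$ attain the minimum defining $D$. Since $F\le\Lambda_w$, the upper bound holds for all $\sigma>0$.

Put $g(t)=\operatorname{cov}\{\tilde X(t),\Lambda_w(\tilde X)\}$. The derivative of the variance with respect to $w_j$ is $-2g(t_j)$, so optimality gives $\sum_jw_jg(t_j)=N\max_jg(t_j)$. Hence
$$(F-\Lambda_w)(\tilde X+\sigma g)\geq-2N\max_j|\tilde X(t_j)|.$$
By (A1),
$$Ee^{\sigma F(\tilde X)}=e^{D\sigma^2/2}Ee^{\sigma(F-\Lambda_w)(\tilde X+\sigma g)}\geq e^{D\sigma^2/2-2N}\operatorname{pr}\Big\{\max_j|\tilde X(t_j)|\le\sigma^{-1}\Big\}.$$
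For $\sigma\geq1$ the probability is at least $c\sigma^{-p}$. The statements on propriety follow by integrating against $\Pi$. ∎

*Remark A1.* Suppose that $D>0$ and that constants belong to the Cameron–Martin space of $\tilde X$ on $\Omega$, as they do for the Matérn field and the fields of Section 6. Then $f=g-\max_jg(t_j)$ lies in that space, is nonpositive on $T$, and has $\sum_if(s_i)=D$. By (A2), the event that $|\tilde X-\epsilon\sigma f|\le1/\sigma$ at all nodes and observed points has probability at least $c\sigma^{-N-p}\exp(-C\epsilon^2\sigma^2)$. On this event, for $\beta$ in a bounded set, the likelihood is at least $c\exp(\epsilon D\sigma^2)$. Taking $\epsilon$ small shows that the impropriety in Theorem 2 holds under any independent prior on $\beta$.

*Proof of Theorem 3.* If $\tilde\mu$ is proper, then $D=0$ by Theorem 2. So some $\Lambda=\Lambda_w$ annihilates $\tilde X$ almost surely. It also annihilates constants. The functional $G(Z)=\min\{1,|\Lambda(Z)|/(2N)\}$ is admissible in $d_{\rm BL}$, and $E_{\tilde\mu}G=0$.

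Put $\delta_i=\min\{r,\operatorname{dist}(s_i,T)\}$ and $\delta=\max_i\delta_i$, and assume $\delta>0$. Fix smooth $\chi_i\geq0$ supported in $B_i$ with $\chi_i(s_i)=1$, and let
$$f(t)=\sum_i\chi_i(t)\,(\delta_i^2-|t-s_i|^2).$$
Then $f\le0$ on $T$, so $\Lambda(f)\geq\delta^2$. Also $\|f\|_{H^\alpha}\le C$ uniformly over schemes. Since $\Lambda(f)=\operatorname{cov}\{\Lambda(X),W(f)\}$, the prior standard deviation of $\Lambda(X)$ is at least $c\delta^2$. The event $|\Lambda(X)|\le\epsilon\delta^2$ therefore has prior probability at most $C\epsilon$.

The exact posterior law of $X$ is absolutely continuous with respect to its prior law. We can thus choose $\epsilon$, independently of the scheme, so that this event and the event $\sigma\le\epsilon$ each have posterior probability at most $1/4$. Then
$$E_\mu G\geq\tfrac12\min\{1,\epsilon^2\delta^2/(2N)\}.$$
As $\Omega$ is bounded, the first assertion follows.

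The set of $s$ with $\operatorname{dist}(s,T_n)<\epsilon p_n^{-1/d}$ has volume at most $C\epsilon^d$. By Fatou's lemma, so does the set of $s$ for which this holds for all large $n$. Letting $\epsilon\to0$ shows that $\limsup_np_n^{1/d}\operatorname{dist}(s,T_n)>0$ for almost every $s$. This gives the second assertion. ∎

### A.4. A uniform bound for anchored rules

When $\sigma$ is large enough, the intensity has peaks narrower than the mesh and the rule is inaccurate. The next lemma shows that an anchored rule nevertheless almost preserves the upper bound of Theorem 1.

**Lemma A4.** *Under (2) and (3), for every $\epsilon>0$ and all sufficiently small $h$,*
$$E\ell_{Q_h}(\sigma X)\le C_\epsilon h^{-\epsilon}\sigma^{1-N}\qquad(\sigma\geq1).$$

*Proof.* By Lemma A3, it suffices to show that $E\prod_iJ_i\le C_\epsilon h^{-\epsilon}$. Take $a<\min(\nu,2)$ close to $\min(\nu,2)$, and put $L=\log(1/h)$ and $\mathcal G=\{\|X\|_{C^a}\le L\}$. By (3), $J_i\le Ch^{-d}$. Since $\operatorname{pr}(\mathcal G^c)\le Ce^{-cL^2}$, the contribution of $\mathcal G^c$ is bounded.

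On $\mathcal G$, every $t\in B(s_i,r/2)$ satisfies
$$Q_h\{e^{\sigma X}1_{B(t,2h)}\}\geq ch^d\exp\{\sigma X(t)-C\sigma Lh^a\}.\tag{A9}$$
For $a\le1$, apply (2) to $B(t,h)$. For $a>1$, apply it to $B(t+hu,h)$, where $u$ is the unit vector along $\nabla X(t)$, chosen arbitrarily if the gradient vanishes. On that ball the linear term of the Taylor expansion at $t$ is nonnegative.

If $\sigma Lh^a\le1$, integrating (A9) over $t$ gives $J_i\le CJ(X;s_i,r/2)$ on $\mathcal G$. Conditional independence and (A5) then finish the proof.

Suppose instead that $\sigma Lh^a>1$. Put $\delta=L^3h^a$ and
$$\mathcal A_i=\Big\{\sup_{B(s_i,r/2)}X\le X(s_i)+\delta\Big\}.$$
On $\mathcal G\setminus\mathcal A_i$, applying (A9) at a maximiser gives $J_i\le Ch^{-d}e^{C-L^2}\le C$. Thus
$$J_i\le C+Ch^{-d}1_{\mathcal A_i}\quad\text{on }\mathcal G.\tag{A10}$$

If $\nu\geq2$, take $a>1$. A step of length $h$ along the gradient shows that, on $\mathcal A_i\cap\mathcal G$, we have $|\nabla X(s_i)|\le CL^3h^{a-1}$. We may replace $\mathcal A_i$ in (A10) by this last event. Since $\nabla X^0(s_i)$ has a bounded density, its probability given $X^1$ is at most
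$$C(L^3h^{a-1})^d.\tag{A11}$$

If $\nu<2$, put $\rho=\delta^{1/\nu}$, which is less than $r/4$ for small $h$. Let $\mathcal S$ be the set of continuous $f$ with
$$\sup\{f(t):\rho\le|t-s_i|\le r/2\}<f(s_i).$$
For $f\in\mathcal S$,
$$\int_{B(s_i,\rho)}J(f;t,r/4)\,dt\geq\int_{B(s_i,\rho)}e^{\sigma f}\Big/\int_{B(s_i,r/2)}e^{\sigma f}\longrightarrow1\qquad(\sigma\to\infty).$$
The set $\mathcal S$ does not depend on $\sigma$. Fatou's lemma and (A5) therefore give $\operatorname{pr}(X\in\mathcal S\mid X^1)\le C\rho^de^{CR_1}$.

Let $g=2\delta\,\psi\{(\cdot-s_i)/\rho\}$, where $\psi$ is smooth, supported in the open unit ball, and has $\psi(0)=1$. Then $\|g\|_{H^\alpha}\le C\delta\rho^{-\nu}=C$, and $\mathcal A_i$ implies $X+g\in\mathcal S$. By (A1) and Hölder's inequality, for any $\epsilon'\in(0,1)$,
$$\operatorname{pr}(\mathcal A_i\mid X^1)\le C_{\epsilon'}(L^3h^a)^{d(1-\epsilon')/\nu}e^{CR_1}.\tag{A12}$$

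With $a$ close enough to $\min(\nu,2)$ and $\epsilon'$ small, the relevant bound, (A11) or (A12), is at most $C_\epsilon h^{d-\epsilon/N}e^{CR_1}$. The events for different $i$ are independent given $X^1$. Multiplying (A10) over $i$ and taking expectations proves the lemma. ∎

### A.5. Convergence of the posterior distributions

Suppose that $f$ has Hölder constant at most $H\geq1$ for an exponent $a\le1$. Integrating near its maximum gives
$$\int_\Omega e^f\geq cH^{-d/a}e^{\max f}.\tag{A13}$$
By (2), $Q_h\{e^f1_{B(t,h)}\}\geq ch^d\exp\{f(t)-Hh^a\}$. Integrating over $t\in\Omega$ gives
$$Q_h(e^f)\geq ce^{-Hh^a}\int_\Omega e^f.\tag{A14}$$
For anchored rules, use (A14) when $Hh^a\le1$, and the atoms in (3) otherwise, to obtain
$$\ell(f)+\ell_{Q_h}(f)\le CH^{Nd/a}.\tag{A15}$$
The bound (A15) also holds for the dual mesh rule and piecewise linear $f$, because Jensen's inequality then gives $Q_h(e^f)\geq\int_\Omega e^f$.

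Now put $a=\min(k,1)$, $R=1+\|X\|_{C^k}$ and $\bar\sigma=1+\sigma$. Define the relative error $\Delta$ by $Q_h(e^{\sigma X})=(1+\Delta)\int_\Omega e^{\sigma X}$. The chain rule gives $\|e^{\sigma X}\|_{C^k}\le C(\bar\sigma R)^{\lceil k\rceil}e^{\sigma\max X}$. By (2) and (A13),
$$|\Delta|\le Ch^k(\bar\sigma R)^K.\tag{A16}$$

*Proof of Theorem 4.* Write $\ell=\ell(\sigma X)$ and $\ell_h=\ell_{Q_h}(\sigma X)=(1+\Delta)^{-N}\ell$. The integral over $\beta$ of the squared difference between the square roots of the two likelihoods is
$$(N-1)!\,\ell\,\{1+(1+\Delta)^{-N}-2(1+\Delta/2)^{-N}\}\le C(\ell+\ell_h)\min(1,\Delta^2).$$
In $L^2$, the distance between $u/\|u\|$ and $v/\|v\|$ is at most $2\|u-v\|/\|u\|$. Hence, when $\mu$ is proper,
$$d_{\rm Hell}(\mu,\mu_h)^2\le C\int V_h(\sigma)\,\Pi(d\sigma),\qquad V_h(\sigma)=E\{(\ell+\ell_h)\min(1,\Delta^2)\},$$
and finiteness of the right side implies that $\mu_h$ is proper.

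For (a), the bounds (A13), (A14) and (A16) give
$$V_h(\sigma)\le Ch^{2k}E\big[(\bar\sigma R)^{2K+Nd/a}\exp\{Ch^a(\bar\sigma^2+R^2)\}\big].$$
If $\Pi$ is sub-Gaussian, Fernique's theorem shows that the integral is $O(h^{2k})$. Otherwise Theorem 2 applies with $D>0$.

For (b), it suffices to prove
$$V_h(\sigma)\le Ch^{2k\theta}\bar\sigma^{1-N+\eta}.\tag{A17}$$
Choose $\gamma$ with $2k\theta/\eta<\gamma<k/K$. If $\sigma\geq h^{-\gamma}$, Theorem 1 and Lemma A4 give
$$V_h(\sigma)\le C_\epsilon h^{-\epsilon}\sigma^{1-N}\le C_\epsilon h^{\gamma\eta-\epsilon}\sigma^{1-N+\eta},$$
which implies (A17) for small $\epsilon$.

Let $\sigma<h^{-\gamma}$. By (A15) and Fernique's theorem, the event $R>\log(1/h)$ contributes less than any power of $h$. This is within (A17), since $\bar\sigma^{1-N}\geq ch^{\gamma(N-1)}$. On the complementary event, (A16) gives $|\Delta|\le1/2$ for small $h$, so $\ell_h\le2^N\ell$. As $\min(1,\Delta^2)\le|\Delta|^{2\theta}$, its contribution is at most
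$$Ch^{2k\theta}\bar\sigma^{2\theta K}E(\ell R^{2\theta K}).$$
Split the expectation at $R=1+\log\bar\sigma$. Use Theorem 1 below this level, and (A15) with Fernique's theorem above it. This gives
$$E(\ell R^{2\theta K})\le C\bar\sigma^{1-N}(1+\log\bar\sigma)^{2\theta K}.$$
Since $2\theta K<\eta$, (A17) follows. ∎

*Proof of Theorem 5.* Put
$$U=\sigma X-\log\int_\Omega e^{\sigma X},\qquad U_h=\sigma X_h-\log Q_h(e^{\sigma X_h}).$$
Given $\sigma$ and the field, the posterior log-intensities are distributed as $\log\Gamma+U$ and $\log\Gamma+U_h$, where $\Gamma$ is an independent gamma variable with shape $N$ and unit scale. The integrated likelihoods are $\ell=\exp\sum_iU(s_i)$ and $\ell_h=\exp\sum_iU_h(s_i)$. Moreover,
$$\|U_h-U\|_\infty\le2\sigma\|X_h-X\|_\infty+|\log(1+\Delta)|.$$
For every $G$ admissible in $d_{\rm BL}$, it follows that
$$\begin{aligned}|\ell_hG(\log\Gamma+U_h)-\ell\,G(\log\Gamma+U)|&\le C(\ell+\ell_h)\min(1,\|U_h-U\|_\infty)\\&\le C(\ell+\ell_h)(\sigma\|X_h-X\|_\infty+|\Delta|).\end{aligned}$$
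By (A15), (A16) and Hölder's inequality, the expectation is at most $Ch^k\bar\sigma^C$, whose integral against $\Pi$ is $O(h^k)$. Taking $G=1$ gives the same bound for the difference of the normalising constants, and the theorem follows. ∎

## References

Bachl, F. E., Lindgren, F., Borchers, D. L. & Illian, J. B. (2019). inlabru: an R package for Bayesian spatial modelling from ecological survey data. *Methods Ecol. Evol.* **10**, 760–6.

Baddeley, A. & Turner, R. (2000). Practical maximum pseudolikelihood for spatial point patterns. *Aust. N. Z. J. Statist.* **42**, 283–322.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Bauerschmidt, R. (2013). A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probab. Theory Relat. Fields* **157**, 817–45.

Berman, M. & Turner, T. R. (1992). Approximating point process likelihoods with GLIM. *Appl. Statist.* **41**, 31–8.

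Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Bolin, D., Saduakhas, D. & Simas, A. B. (2025). Log-Gaussian Cox processes on general metric graphs. arXiv:2501.18558.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Fuglstad, G.-A., Simpson, D., Lindgren, F. & Rue, H. (2019). Constructing priors that penalize the complexity of Gaussian random fields. *J. Am. Statist. Assoc.* **114**, 445–52.

Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Anal.* **1**, 515–34.

Hobert, J. P. & Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *J. Am. Statist. Assoc.* **91**, 1461–73.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

Lindgren, F., Rue, H. & Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Statist. Soc. B* **73**, 423–98.

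Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Commun. Math. Phys.* **205**, 97–111.

Møller, J., Syversveen, A. R. & Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scand. J. Statist.* **25**, 451–82.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *J. Mach. Learn. Res.* **8**, 761–73.

Samorodnitsky, G. & Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* **41**, 3494–517.

Simpson, D., Illian, J. B., Lindgren, F., Sørbye, S. H. & Rue, H. (2016). Going off grid: computationally efficient inference for log-Gaussian Cox processes. *Biometrika* **103**, 49–70.

Suen, M. H., Naylor, M. & Lindgren, F. (2025). Coherent disaggregation and uncertainty quantification for spatially misaligned data. arXiv:2502.10584.

Waagepetersen, R. (2004). Convergence of posteriors for discretized log Gaussian Cox processes. *Statist. Probab. Lett.* **66**, 229–35.
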